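\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{One Moment Suffices: An Elementary Proof of\\ Posterior Concentration under Prior Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised fine-tuning (SFT) can be modeled as a Bayesian update in which instructions must outweigh a pretrained preference for wrong concepts. Wang et al.\ call this preference the \emph{prior barrier}. They prove that, beyond an explicit sample size, the posterior mass of the wrong concepts decays exponentially, and they deduce a predictive risk bound. We give a simpler proof with the same assumptions, constants, and threshold. Instead of first establishing a uniform deviation bound for the likelihood, we estimate a single moment of the posterior mass itself. The proof consists of three displayed estimates and uses no tail bound other than Markov's inequality. The same computation also triples the decay exponent and reduces the threshold from quadratic to linear in the inverse evidence, apart from the covering term.
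\end{abstract}

\section{Introduction}
\label{sec:intro}
A pretrained language model supports some concepts more strongly than others, so some need more supervision. Wang et al.~\cite{wang} quantify this with two numbers: the prior barrier $B$ against a target concept, and the evidence $\epsilon$ that one instruction provides in its favor. Their main theorem bounds the posterior mass of the competing concepts after $n$ instructions by a multiple of $e^{B-n\epsilon/8}$. Their head--tail gap and predictive risk bound both follow from it.

Their proof, the only one we know for this statement, has five stages. It applies Hoeffding's inequality to one competitor, takes a union bound over a cover, and extends the result to a separation event for all competitors. It then bounds the posterior numerator on that event, and finally bounds the denominator.

This raises two questions. \textbf{Q1. Direct argument.} Can the posterior mass be bounded without a concentration theorem or a separation event, at no cost in the constants? \textbf{Q2. Role of the threshold.} Why does the sample-size threshold appear, and how much of it is needed?

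For \textbf{Q1}, let $R$ be the posterior mass divided by its claimed bound. We show that $\E R^t$ is exponentially small for one explicit power $t$. The expectation factors over the instructions, and the first three terms of the exponential series control each factor. Markov's inequality then gives exactly the threshold of~\cite{wang}. Appendix~\ref{app:main} contains the whole proof. The device of taking a power goes back to Bernstein and Chernoff~\cite{chernoff}, and was used for posteriors by Walker~\cite{walker} and by Xing and Ranneby~\cite{xing}.

For \textbf{Q2}, the moment estimate holds for every $n$, and the threshold is simply the point where it falls below the allowed failure probability. This observation and a second choice of $t$ give a sharper theorem. An example shows that the covering term cannot just be deleted.

\section{Preliminary}
\label{sec:prelim}
In this section, we recall the model of~\cite{wang} and specify what is to be proved.

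\paragraph{Notations.}
A concept $\theta\in\Theta$ is a conditional density $P_\theta(y\mid x)$ of responses given inputs, with log-likelihood $\ell_\theta(x,y)=\log P_\theta(y\mid x)$. The target is $\theta^\star$, and $Z_\theta=\ell_\theta-\ell_{\theta^\star}$ is the log-likelihood ratio against it. Pretraining supplies a prior density $\pi$ with respect to a probability measure $\lambda$ on $\Theta$. We write $(a)_+=\max\{a,0\}$.

\paragraph{Supervised fine-tuning.}
The instructions $(x_i,y_i)_{i=1}^n$ are drawn independently from $P^\star(dx,dy)=P_X(dx)P_{\theta^\star}(dy\mid x)$. Put $S_n(\theta)=\sum_i\ell_\theta(x_i,y_i)$ and $\Delta_n(\theta)=\sum_i Z_\theta(x_i,y_i)$. The posterior has $\lambda$-density $q_n^\star(\theta)\propto e^{S_n(\theta)}\pi(\theta)$, and $q_n^\star(A)$ denotes the mass it gives to a set $A$. It predicts with $P_{q_n^\star}=\int P_\theta\,q_n^\star(d\theta)$, whose excess risk is
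$\mathcal{E}_n=\E_{x\sim P_X}\KL\bigl(P_{\theta^\star}(\cdot\mid x)\Vert P_{q_n^\star}(\cdot\mid x)\bigr)$.

\paragraph{Problem definition.}
Given $r>0$, the competitors are $A_r=\{\theta\in\Theta:\|\theta-\theta^\star\|\ge r\}$. We seek high-probability bounds on $q_n^\star(A_r)$ and $\mathcal{E}_n$. Throughout, we work under the assumptions of~\cite{wang}, listed in Appendix~\ref{app:assumptions}. They provide a bound $M_r$ on the log-likelihood ratios and a Lipschitz constant $L_r$.

\section{Theoretical Analysis}
\label{sec:theory}
In this section, we first state the concentration theorem of~\cite{wang} and its two consequences. We then state the improvement that our proof yields.

\begin{definition}[Barrier and Evidence~\cite{wang}]
Let $K(\theta)=-\E Z_\theta=\E_{x\sim P_X}\KL\bigl(P_{\theta^\star}(\cdot\mid x)\Vert P_\theta(\cdot\mid x)\bigr)$. The prior barrier and the distinguishing evidence are
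\[
B(r)=\sup_{\theta\in A_r}\log\frac{\pi(\theta)}{\pi(\theta^\star)},
\qquad
\epsilon(r)=\inf_{\theta\in A_r}K(\theta).
\]
\end{definition}

\begin{definition}[Local Mass and Threshold~\cite{wang}]
\label{def:threshold}
Suppose $A_r\ne\varnothing$ and $\epsilon(r)>0$. Let $U_r$ be the open ball in $\Theta$ about $\theta^\star$ of radius $\min\{r/2,\epsilon(r)/(8L_r)\}$. Let $\mathcal{N}_r$ be the least number of balls of radius $\epsilon(r)/(8L_r)$, centered in $A_r$, that cover $A_r$. Set
\[
m(r)=\int_{U_r}\frac{\pi(u)}{\pi(\theta^\star)}\,\lambda(du),
\qquad
n_{\mathrm{sep}}(r,\eta)=\frac{8M_r^2}{\epsilon(r)^2}\log\frac{\mathcal{N}_r}{\eta}.
\]
\end{definition}

\begin{theorem}[Posterior Concentration; Theorem 1 of~\cite{wang}]
\label{thm:main}
Suppose $A_r\ne\varnothing$, $\epsilon(r)>0$, and $\eta\in(0,1)$. For each $n\ge n_{\mathrm{sep}}(r,\eta)$, with probability at least $1-\eta$,
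\begin{equation}
q_n^\star(A_r)\le\min\left\{1,\frac{1}{m(r)}\exp\left(B(r)-\frac{n\epsilon(r)}{8}\right)\right\}.
\label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Solving for $n$ gives a sufficient amount of supervision. One formula covers both the head case $B(r)\le0$ and the tail case $B(r)>0$.

\begin{corollary}[Head--Tail Gap; Corollary 1 of~\cite{wang}]
\label{cor:gap}
In the setting of Theorem~\ref{thm:main}, let $\delta\in(0,1)$. Then $q_n^\star(A_r)\le\delta$ with probability at least $1-\eta$, provided that
\[
n\ge\max\left\{\frac{8}{\epsilon(r)}\left((B(r))_++\log\frac{1}{m(r)\delta}\right)_+,\ n_{\mathrm{sep}}(r,\eta)\right\}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

Concentration also controls prediction, up to the error of the concepts near the target,
\[
\alpha(r)=\E_{x\sim P_X}\sup_{\|\theta-\theta^\star\|<r}\KL\bigl(P_{\theta^\star}(\cdot\mid x)\Vert P_\theta(\cdot\mid x)\bigr).
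\]

\begin{theorem}[Predictive Risk; Theorem 2 of~\cite{wang}]
\label{thm:risk}
The posterior satisfies $\mathcal{E}_n\le\alpha(r)+M_r\,q_n^\star(A_r)$. Hence, in the setting of Theorem~\ref{thm:main}, with probability at least $1-\eta$,
\[
\mathcal{E}_n\le\alpha(r)+M_r\min\left\{1,\frac{1}{m(r)}\exp\left(B(r)-\frac{n\epsilon(r)}{8}\right)\right\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:risk}.
\end{proof}

Our moment estimate contains more than Theorem~\ref{thm:main}. The next result records the surplus and is not needed for the three results above.

\begin{theorem}[Sharper Concentration]
\label{thm:sharp}
Suppose $A_r\ne\varnothing$, $\epsilon(r)>0$, and $\eta\in(0,1)$, and put
\[
n_0=\frac{8}{\epsilon(r)}\min\left\{\frac{M_r^2}{\epsilon(r)},\,M_r+2\right\}\log\frac{\mathcal{N}_r}{\eta}\ \le\ n_{\mathrm{sep}}(r,\eta).
\]
For each $n\ge1$, with probability at least $1-\eta$,
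\[
q_n^\star(A_r)\le\frac{1}{m(r)}\exp\left(B(r)-\frac{n\epsilon(r)}{8}-\frac{(n-n_0)\epsilon(r)}{4}\right).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Thus $n_0$ can replace $n_{\mathrm{sep}}$ everywhere, and the bound decays at rate $3\epsilon(r)/8$ per instruction. This matters in Corollary~\ref{cor:gap} when the evidence is weak, since a threshold of order $\epsilon(r)^{-2}$ can then hide the barrier term, which has order $\epsilon(r)^{-1}$.

\section{Method}
\label{sec:method}
In this section, we describe the two steps of the proof and compare them with the original argument.

\paragraph{M1: Pairwise comparison.}
We compare the posterior density at a competitor with the density at a concept near the target. The normalizing constant cancels. One integration over such pairs bounds the posterior mass on almost every dataset, so there is no good event to construct and no separate treatment of numerator and denominator.

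\paragraph{M2: One moment.}
We raise this bound to the power $t=\epsilon(r)/(2M_r^2)$ and take expectations. Hoeffding's inequality~\cite{hoeffding} rests on a lemma that controls $\E e^{tZ}$ for every $t$. We need only one $t$, and for it $|tZ|\le1$. In that range the exponential series is enough, so neither the inequality nor the lemma is cited or reproved.

\paragraph{What is retained.}
We keep the cover and the two Lipschitz estimates of~\cite{wang}. Bounding a maximum by a sum plays the part of their union bound. The cover enters the statement through $n_{\mathrm{sep}}$, and Appendix~\ref{app:example} shows that no threshold depending only on $r$, $\eta$, $M_r$, $L_r$, $\epsilon(r)$, $B(r)$, and $m(r)$ can work.

\section{Related Work}
\label{sec:related}
One approach to posterior concentration first controls the likelihood uniformly. It descends from Wald's covering argument~\cite{wald} and Berk's analysis of posteriors~\cite{berk}, and the proof in~\cite{wang} is a finite-sample instance. Nedi\'c et al.~\cite{nedic} similarly combine McDiarmid's inequality with a union bound for countably many hypotheses. A second approach constructs tests~\cite{schwartz,ggv}. It reaches much larger models but needs more machinery than the present setting calls for.

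The work closest to ours in method takes powers. Walker~\cite{walker} and Walker et al.~\cite{wlp} sum square roots of integrated likelihood ratios over a cover and apply Markov's inequality. Xing and Ranneby~\cite{xing} use general fractional moments of the posterior numerator, and Zhang~\cite{zhang} obtains R\'enyi-divergence bounds by convex duality. These results have Hellinger or R\'enyi exponents, and the first three pass through sequential predictive densities and a separate lemma for the denominator. We borrow the idea of a power, apply it to the normalized posterior, and choose it so that the Kullback--Leibler evidence appears directly as a first-order term. The estimate $e^z\le1+z+(e-2)z^2$ is standard in proofs of Bernstein-type inequalities; see, e.g.,~\cite{beygelzimer}. Theorem~\ref{thm:sharp} also uses the familiar principle that a second moment bounded by a multiple of the mean gives fast rates; see, e.g.,~\cite{grunwald}.

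\section{Conclusion}
\label{sec:conclusion}
The prior-barrier theorem follows from a pairwise comparison of posterior densities and one moment estimate. The argument recovers the original constants without a concentration theorem, explains the threshold as the cost of Markov's inequality, and improves both the threshold and the decay rate.

\begin{thebibliography}{99}
\bibitem{wang} H.~Wang, J.~Xu, W.~Zhan, T.~Zeng, D.~Fu, H.~Li, S.~Roy, N.~Ramakrishnan, C.~North, J.~Kang, Y.~Yan, and D.~Zhou. Overcoming prior barriers: Supervised fine-tuning under long-tail distribution. arXiv:2610.12345, 2026.
\bibitem{chernoff} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.}, 23:493--507, 1952.
\bibitem{walker} S.~G. Walker. New approaches to Bayesian consistency. \emph{Ann. Statist.}, 32:2028--2043, 2004.
\bibitem{xing} Y.~Xing and B.~Ranneby. Both necessary and sufficient conditions for Bayesian exponential consistency. arXiv:0812.1084, 2008.
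\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{wald} A.~Wald. Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.}, 20:595--601, 1949.
\bibitem{berk} R.~H. Berk. Limiting behavior of posterior distributions when the model is incorrect. \emph{Ann. Math. Statist.}, 37:51--58, 1966.
\bibitem{nedic} A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe. Distributed learning with infinitely many hypotheses. arXiv:1605.02105, 2016.
\bibitem{schwartz} L.~Schwartz. On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete}, 4:10--26, 1965.
\bibitem{ggv} S.~Ghosal, J.~K. Ghosh, and A.~W. van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.}, 28:500--531, 2000.
\bibitem{wlp} S.~G. Walker, A.~Lijoi, and I.~Pr\"unster. On rates of convergence for posterior distributions in infinite-dimensional models. \emph{Ann. Statist.}, 35:738--746, 2007.
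\bibitem{zhang} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34:2180--2210, 2006.
\bibitem{beygelzimer} A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E. Schapire. Contextual bandit algorithms with supervised learning guarantees. In \emph{AISTATS}, 2011.
\bibitem{grunwald} P.~D. Gr\"unwald and N.~A. Mehta. Fast rates for general unbounded loss functions: From ERM to generalized Bayes. \emph{J. Mach. Learn. Res.}, 21(56):1--80, 2020.
\end{thebibliography}

\appendix
\section{Details of Theoretical Analysis}

\subsection{Assumptions}
\label{app:assumptions}
The hypotheses are those of~\cite{wang}. The set $\Theta\subset\mathbb{R}^d$ is compact, $\lambda$ is a Borel probability measure on it with full support, and $\pi$ is continuous and positive. Inputs and responses lie in standard Borel spaces. The densities $P_\theta(y\mid x)$ are taken with respect to one $\sigma$-finite measure and are jointly measurable in $(\theta,x,y)$. The first three assumptions hold at every point of a measurable set $\mathcal{Z}_0$ with $P^\star(\mathcal{Z}_0)=1$.

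\begin{assumption}
\label{as:finite}
Every $\ell_\theta$ is finite, and $\sup_{\theta\in\Theta}\ell_\theta<\infty$.
\end{assumption}

\begin{assumption}
\label{as:bounded}
For a constant $M_r\in(0,\infty)$, we have $|Z_\theta|\le M_r$ for all $\theta\in A_r$.
\end{assumption}

\begin{assumption}
\label{as:lipschitz}
For a constant $L_r\in(0,\infty)$, we have $|\ell_\theta-\ell_{\theta'}|\le L_r\|\theta-\theta'\|$ whenever $\theta,\theta'\in A_r$, and whenever $\theta'=\theta^\star$ and $\|\theta-\theta^\star\|<r/2$.
\end{assumption}

\begin{assumption}
The supremum in the definition of $\alpha(r)$ is measurable in $x$, and $\alpha(r)<\infty$.
\end{assumption}

Discarding a null set, we take all instructions to lie in $\mathcal{Z}_0$, so the posterior is well defined by Assumption~\ref{as:finite}. Compactness gives $\mathcal{N}_r<\infty$, and full support gives $m(r)>0$. Below we drop $r$ from the notation and write $q=q_n^\star$.

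\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Put $R=m\,q(A)\,e^{n\epsilon/8-B}$. Since $q(A)\le1$, it suffices to show $\Pr(R>1)\le\eta$. Let $\mathcal{C}\subset A$ be the $\mathcal{N}$ centers from Definition~\ref{def:threshold}.

Take $\theta\in A$ and $u\in U$. By Assumption~\ref{as:lipschitz}, moving $\theta$ to its nearest center, or $u$ to $\theta^\star$, changes $S_n$ by at most $n\epsilon/8$. Hence
\begin{equation}
q(\theta)\,\frac{\pi(u)}{\pi(\theta^\star)}
=q(u)\,\frac{\pi(\theta)}{\pi(\theta^\star)}\,e^{S_n(\theta)-S_n(u)}
\le q(u)\,\max_{c\in\mathcal{C}}e^{B+\Delta_n(c)+n\epsilon/4}.
\label{eq:pair}
\end{equation}
Integrate over $A\times U$ against $\lambda\otimes\lambda$. The left side becomes $m\,q(A)$, and $\lambda(A)\,q(U)\le1$, so $R\le\max_{c}e^{\Delta_n(c)+3n\epsilon/8}$.

Let $t=\epsilon/(2M^2)$. For $c\in\mathcal{C}$, Assumption~\ref{as:bounded} gives $\epsilon\le-\E Z_c\le M$, and so $|tZ_c|\le1$. For $|z|\le1$ we have $e^z\le1+z+\frac34z^2$, because $\sum_{k\ge2}1/k!=e-2<\frac34$. Therefore
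\begin{equation}
\E e^{tZ_c}\le1-t\epsilon+\tfrac34t^2M^2=1-\tfrac58t\epsilon\le e^{-5t\epsilon/8}.
\label{eq:one}
\end{equation}
Apply Markov's inequality, bound the maximum by the sum, and use independence:
\begin{equation}
\Pr(R>1)\le\E R^t\le e^{3tn\epsilon/8}\sum_{c\in\mathcal{C}}\bigl(\E e^{tZ_c}\bigr)^n\le\mathcal{N}e^{-tn\epsilon/4}.
\label{eq:moment}
\end{equation}
The last expression equals $\mathcal{N}e^{-n\epsilon^2/(8M^2)}$, which is at most $\eta$ exactly when $n\ge n_{\mathrm{sep}}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gap}}
\label{app:gap}
\begin{proof}
The condition on $n$ implies $n\epsilon/8\ge B+\log\frac{1}{m\delta}$. The right side of~\eqref{eq:main} is then at most $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}
\label{app:risk}
\begin{proof}
This deduction is the one in~\cite{wang}. Convexity of $\KL$ in its second argument and Tonelli's theorem give $\mathcal{E}_n\le\int K\,dq$. Outside $A$ we have $K\le\alpha$ by definition, and on $A$ we have $K\le M$ by Assumption~\ref{as:bounded}. Thus $\mathcal{E}_n\le\alpha+Mq(A)$, and Theorem~\ref{thm:main} gives the second claim.
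\end{proof}

\section{Details of the Additional Results}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}
\begin{proof}
We first show that $\E e^{tZ_c}\le e^{-5t\epsilon/8}$ also holds for $t=1/(2M+4)$. For $z\ge-M$,
\[
z^2\le(M+2)(e^z-1-z).
\]
For $z\ge0$ this follows from the exponential series. For $z=-s<0$, the inequality $\tanh(s/2)\le s/2$ rearranges to $e^{-s}\ge(2-s)/(2+s)$, that is, to $e^{-s}-1+s\ge s^2/(2+s)$.

A likelihood ratio satisfies $\E e^{Z_c}\le1$, so $\E Z_c^2\le(M+2)K(c)$. Since again $|tZ_c|\le1$,
\[
\E e^{tZ_c}\le1-tK(c)+\tfrac34t^2(M+2)K(c)=1-\tfrac58tK(c)\le e^{-5t\epsilon/8}.
\]
The bound on $\E R^t$ in~\eqref{eq:moment} therefore holds for $t=\max\{\epsilon/(2M^2),\,1/(2M+4)\}$. For this $t$ we have $n_0=\frac{4}{t\epsilon}\log\frac{\mathcal{N}}{\eta}$, and Markov's inequality gives
\[
\Pr\bigl(R>e^{-(n-n_0)\epsilon/4}\bigr)\le e^{t(n-n_0)\epsilon/4}\,\mathcal{N}e^{-tn\epsilon/4}=\eta.
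\qedhere
\]
\end{proof}

\subsection{Why the Size of the Competitor Set Must Enter}
\label{app:example}
Fix $n\ge78$ and put $k=n^2$. Let $x$ be uniform on $\{1,\dots,k\}$, let $y\in\{-1,1\}$, and take
\[
\Theta=\{0\}\cup\{-1,1\}^k,\qquad\theta^\star=0,\qquad P_\theta(y\mid x)=\tfrac12\bigl(1+\tfrac12\theta_xy\bigr).
\]
Let $\pi\equiv1$, and let $\lambda$ put mass $1/2$ at $0$ and spread the rest uniformly. With the Euclidean norm and $r=1$, the assumptions hold with $M=L=1$. Moreover $\epsilon=\frac12\log\frac43$, $B=0$, and $m=\frac12$. None of these values depends on $n$.

The inputs are distinct with probability at least $1-\binom n2/k\ge\frac12$. When they are, $e^{\Delta_n(\theta)}=\prod_i(1+\frac12\theta_{x_i}y_i)$ averages to $1$ over $\theta\in\{-1,1\}^k$, so $q(A)=\frac12$. On the other hand, $2e^{-n\epsilon/8}<\frac12$ for $n\ge78$. Hence~\eqref{eq:main} fails with probability at least $\frac12$. Since $n$ can be arbitrarily large, no threshold depending only on $r,\eta,M,L,\epsilon,B,m$ suffices when $\eta<\frac12$.

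\end{document}
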